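# On the optimal spectral gap of second-order Markov chains on Abelian groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an aperiodic random walk on a finite Abelian group $G$, with steps uniform on a symmetric generating set $S$, $|S|\ge2$. We determine the largest spectral gap of a trajectorially reversible second order chain with the same stationary law of consecutive positions, up to a factor $\ln|G|$ and constants depending on $|S|$. If $|S|$ is even and $0\notin S$, the answer is the inverse of the odd girth of the Cayley graph. For fixed $|S|$, the gap can then stay bounded below while that of the walk goes to zero, so the square-root improvement conjectured by Diaconis and Miclo is not the best possible one. In all other cases the answer is the inverse of the diameter. These results concern asymptotic rates of convergence, not mixing times.

**Keywords:** second order Markov chains, trajectorial reversibility, spectral gap, Abelian Cayley graphs, odd girth, Euler circuits.

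**MSC2020:** first: 60J10, secondary: 60B15, 15A18, 05C45.

## 1 Introduction

A reversible Markov chain can be accelerated by letting it remember its previous position. Diaconis and Miclo [8] proved that, outside degenerate cases, a small dose of such memory increases the spectral gap. For random walks on Abelian groups, they also optimized the gap along a one-parameter family of kernels. Our purpose is to optimize it, in the same Abelian framework, over all trajectorially reversible kernels.

Let $G$ be a finite Abelian group and $S$ a symmetric generating set with $d:=|S|\ge2$. Denote by $\mu$ the uniform law on $S$ and put $L(x,x'):=\mu(x'-x)$. **We always assume that $L$ is aperiodic.** Let $\Gamma$ be the Cayley graph, $D$ its diameter and $g$ its odd girth, namely the least odd length of a closed walk. Some edge joins two points equidistant from $0$, so $g\le2D+1$.

A second order kernel $M(x,x';x'')$ gives the law of the next position $x''$ when the last two were $x,x'$. We view it as a Markov matrix on the set of oriented edges
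$$E:=\{(x,x+s)\,:\,x\in G,\ s\in S\}.$$
Let $\mathcal R(L)$ be the set of kernels which are trajectorially reversible with respect to the uniform law on $E$: started from this law, $(X_0,\dots,X_n)$ and $(X_n,\dots,X_0)$ have the same distribution for all $n$. By [8, Lemma 4], this means that for every $x\in G$,
$$M_x:=(M(x',x;x''))_{x',x''\in x+S}$$
is a symmetric stochastic matrix. The spectral gap $\lambda(M)$ is one minus the spectral radius of $M$ on the functions of mean zero. Define $\lambda:=\lambda(L)$ likewise, and set
$$\Lambda_*:=\max_{M\in\mathcal R(L)}\lambda(M).$$
For fixed $d$, $\lambda$ is of order $D^{-2}$, see Diaconis and Saloff-Coste [9].

Theorem 1 of [8] gives $\Lambda_*>\lambda$ when $\lambda<1$. Theorem 2 of [8] computes the effect of penalizing backtracking. As $\lambda\to0$, the resulting gap is of order $\sqrt\lambda$ for $d=2$, but only of order $\lambda$ for $d\ge3$. Conjecture 3 of [8] predicts that the order $\sqrt\lambda$ is reached for every $d$ by favoring straight motion. Our main result shows that one can often do much better.

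**Theorem 1** *Assume that $d$ is even and $0\notin S$. There is a constant $c>0$, depending only on $d$, such that*
$$\frac cg\ \le\ \Lambda_*\ \le\ \frac{6\ln|G|}{g}.$$

Since $g\le2D+1$, the lower bound is always at least of order $\sqrt\lambda$. But it involves neither $\lambda$ nor the size of $G$. For instance, if $S$ contains elements $s,t,s+t$, then $g=3$ and $\Lambda_*\ge c/3$. On $\mathbb Z_N$ with $N\ge7$ and $S=\{\pm1,\pm2,\pm3\}$, where $\lambda$ is of order $N^{-2}$, we will exhibit a kernel whose gap is exactly $1-1/\sqrt2$.

Neither assumption of Theorem 1 can be removed. If one of them fails, the square root is optimal up to a logarithm.

**Theorem 2** *Assume that $d$ is odd or $0\in S$. There are constants $c,C>0$, depending only on $d$, such that*
$$\frac cD\ \le\ \Lambda_*\ \le\ \frac{C\ln(D+1)}{D}.$$

Let us compare these statements with earlier work. The square-root phenomenon goes back to Diaconis, Holmes and Neal [7], whose sampler was optimized by Gade and Overton [13]. Alon, Benjamini, Lubetzky and Sodin [1] computed the rate of non-backtracking walks on regular graphs. Recently Eberle and Lörler [11] proved the square-root speed-up conjectured in [8] for the continuous-time version of the model, and Dubail [10] obtained related discrete-time bounds.

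The chains in Theorem 2 and Conjecture 3 of [8] are homogeneous, that is, invariant by translations. We check in Proposition 3 that the best homogeneous gap is exactly of order $\sqrt\lambda$ for fixed $d$. So Theorem 1 cannot be reached by such chains when $g$ is much smaller than $D$. The lower bound of Theorem 2 comes from this proposition. It is a discrete-time counterpart of the result of [11], and the contribution of Theorem 2 is its upper bound.

The mixing and relaxation times of lifted chains obey square-root limitations, see Chen, Lovász and Pak [5] and [11]. There is no contradiction with Theorem 1, because the gap of a non-normal matrix only governs its asymptotic behavior. The shift register discussed by Xu [16] and in [11] illustrates this distinction. No chain moving along $\Gamma$ mixes in less than order $D$ steps, and we claim no improvement of mixing times. We also do not know whether the logarithms in Theorems 1 and 2 are needed.

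To prove Theorem 1, we let the chain run back and forth along an Euler circuit cut into equal blocks, and reflect it with probability $1/(k+1)$ between blocks $k$ and $k+1$. This choice is inspired by the damping $1/x$ of Castro and Cox [4], which extinguishes a vibrating string in finite time (see also [12]). The same probabilities occur in the perfect shuffles of Angel and Holroyd [2]. The reflections send all eigenvalues to $0$, except $1$ and $-1$. Most of the work consists in removing the eigenvalue $-1$, by means of odd cycles, while preserving the cancellation.

The plan is as follows. Section 2 treats homogeneous kernels and the upper bounds. Section 3 presents the cancellation and the explicit example. Section 4 associates a kernel with a suitable Euler circuit. Sections 5 and 6 construct such circuits and conclude the proof of Theorem 1.

## 2 Consequences of trajectorial reversibility

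We look here at what limits the spectral gap. Write $\bar e$ for the reverse of $e\in E$. The symmetry of the matrices $M_x$ is the case $k=1$ of
$$\forall\ e,f\in E,\qquad M^k(e,f)=M^k(\bar f,\bar e),\tag{1}$$
and the general case follows by reversing paths. In particular, $M$ is doubly stochastic.

A homogeneous kernel is described by its speed kernel $K(y,y'):=M(x-y,x;x+y')$, where $y,y'\in S$. Its spectrum is the union, with multiplicities, of the spectra of the matrices $A_\rho:=\triangle(\rho)K$. Here $\rho$ runs over the characters of $G$ and $\triangle(\rho)$ is the diagonal matrix with entries $(\rho(y))_{y\in S}$, see [8, Section 2]. Recall also that $1-\lambda=\max_{\rho\ne1}|\mu[\rho]|$.

**Proposition 3** *Let $\Lambda_{\rm h}$ be the largest gap of a homogeneous kernel in $\mathcal R(L)$. Then*
$$\frac{\sqrt\lambda}{24d}\le\Lambda_{\rm h}\le2d\sqrt{2\lambda},\qquad\text{and}\qquad\lambda\ge\frac1{8d^2D^2}.$$

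**Proof**

Norms are those of $\mathbb L^2(\mu)$. For the lower bound on $\Lambda_{\rm h}$, take $\epsilon:=\sqrt\lambda/4$ and $K:=(1-\epsilon)\mathrm{Id}+\epsilon\mu$. The trivial character gives the simple eigenvalue $1$ and the eigenvalue $1-\epsilon$. For $\rho\neq1$, let $A_\rho\psi=z\psi$ with $\|\psi\|=1$, and put $\alpha:=\mu[\psi]$. Then
$$|z|^2=\|K\psi\|^2\le1-\epsilon(1-|\alpha|^2),\qquad(z-(1-\epsilon)\rho)\psi=\epsilon\alpha\rho.$$
Since $\|z-(1-\epsilon)\rho\|^2\ge(1-\epsilon)^2(1-|\mu[\rho]|^2)\ge9\epsilon^2$, some $y\in S$ satisfies $|\psi(y)|\le|\alpha|/3$. Hence $1-|\alpha|^2=\|\psi-\alpha\|^2\ge4|\alpha|^2/(9d)$. It follows that $1-|\alpha|^2\ge1/(3d)$ and $1-|z|\ge\epsilon/(6d)$.

For the upper bound we use a triangularization argument of Davies and Simon [6]. Let $M$ be homogeneous with $\lambda(M)>0$. Choose $\rho\ne1$ and a sign $\sigma$ such that $\sigma\mu[\rho]=1-\lambda$. As $A_\rho$ is a contraction, $T:=(\mathrm{Id}-\sigma A_\rho)^{-1}$ satisfies $T+T^*\ge0$. In an orthonormal basis where $T$ is triangular, we get $|T_{ii}|\le1/\lambda(M)$ and $|T_{ij}|^2\le4|T_{ii}T_{jj}|$. Therefore
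$$1\le\|T\|\,\|(\mathrm{Id}-\sigma A_\rho)1\|\le\frac{2d}{\lambda(M)}\sqrt{2\lambda}.$$

Finally, keep this $\rho$ and let $\eta:=\max_{y,y'\in S}|\rho(y)-\rho(y')|$, so that $|\rho(y+y')-1|\le\eta$ for $y,y'\in S$. Every $x\in G$ is a sum of an even number of generators, this number being at most $D+g\le4D$. So $|\rho(x)-1|\le2D\eta$. As $\rho$ has mean zero on $G$, we get $\eta\ge1/(2D)$. We conclude by $2\lambda\ge\mathrm{Var}_\mu(\rho)\ge\eta^2/d^2$. ■

For general kernels we rely on traces. Since $|\mathrm{tr}(M^j)-1|\le|E|\exp(-j\lambda(M))$, we have for $j\ge1$
$$|\mathrm{tr}(M^j)-1|\ge1\quad\Longrightarrow\quad\lambda(M)\le\frac{\ln|E|}{j}.\tag{2}$$
If $0\notin S$, then $g\ge3$ and $\mathrm{tr}(M^{g-2})=0$. As $|E|\le|G|^2$ and $g-2\ge g/3$, **this proves the upper bound of Theorem 1.**

In the situation of Theorem 2, the powers of $M$ have a large block which is almost symmetric. Let $v(k)\le(k+1)^d$ be the cardinality of a ball of radius $k$ in $\Gamma$, and put
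$$\epsilon_k:=\sqrt{2\ln(d(k+1)^d)/k}.$$

**Lemma 4** *Assume that $d$ is odd or $0\in S$, and let $M\in\mathcal R(L)$. There is a set $B\subset E$, containing exactly one edge ending at each point of $G$, such that*
$$\forall\ k\ge1,\qquad\sum_{e,f\in B}|M^k(e,f)-M^k(f,e)|\le2d^2|E|\epsilon_k.$$

**Proof**

If $0\in S$, take $B:=\{(x,x):x\in G\}$. The sum then vanishes by (1).

Assume now that $d$ is odd. We begin with an entropy estimate, in the manner of Benjamini, Duminil-Copin, Kozma and Yadin [3]. Let $(Z_k)$ be the chain on $E$ with kernel $M$ and uniform initial law. Let $h_k\le\ln(d\,v(k))$ be the conditional entropy of $Z_k$ given $Z_0$. The increment $h_k-h_{k-1}$ is the expected relative entropy of $M^{k-1}(Z_1,\cdot)$ with respect to $M^k(Z_0,\cdot)$. Markov kernels contract relative entropy, so this increment is nonincreasing in $k$, and hence at most $h_k/k$. The inequalities of Pinsker and Jensen give
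$$\sum_{e,f\in E}M(e,f)\,\|M^k(e,\cdot)-M^{k-1}(f,\cdot)\|_1\le|E|\epsilon_k.\tag{3}$$

Fix $x\in G$. By Birkhoff's theorem, $M_x$ is a convex combination of at most $d^2$ permutation matrices. So some permutation $\pi$ of $x+S$ satisfies $M_x(y,\pi(y))\ge d^{-2}$ for all $y$. Since $d$ is odd, $\pi$ has a cycle $y_0,y_1,\dots,y_j=y_0$ of odd length. Put $e_x:=(y_0,x)$ and consider the sequence
$$e_x=(y_0,x),\ (x,y_1),\ (y_2,x),\ \dots,\ (x,y_j)=\bar e_x.$$
Two consecutive terms consist of an edge $e$ entering $x$ and an edge $f$ leaving $x$, and $M(e,f)\ge d^{-2}$ by symmetry of $M_x$. These $j$ pairs are distinct. With $B:=\{e_x:x\in G\}$, the triangle inequality and (3) yield
$$\sum_{e\in B}\|M^k(e,\cdot)-M^{k-1}(\bar e,\cdot)\|_1\le d^2|E|\epsilon_k.$$
The lemma follows, because $M^{k-1}(\bar e,f)$ is symmetric in $(e,f)$ by (1). ■

**Proof of Theorem 2**

The lower bound is contained in Proposition 3. For the upper bound, put $k_0:=\lfloor D/(200d^3)\rfloor$. By adjusting $C$, we may assume $D$ so large that $k_0\ge1$ and $\epsilon_k\le1/(4d^4)$ for all $k\ge k_0$.

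Let $M\in\mathcal R(L)$, let $B$ be given by Lemma 4 and let $(Z_k)$ be the chain started from the uniform law on $E$. The events $\{Z_{ik_0}\in B\}$, $1\le i\le2d$, each have probability $1/d$. By Bonferroni's inequality, two of them have an intersection of probability at least $1/(2d^2)$. So for some $k\in[k_0,(2d-1)k_0]$ we have $\sum_{e,f\in B}M^k(e,f)\ge|E|/(2d^2)$. Lemma 4 then gives
$$\sum_{e,f\in B}M^k(e,f)\wedge M^k(f,e)\ \ge\ \frac{|E|}{4d^2}=\frac{|G|}{4d}.$$
This sum has at most $|G|v(k)$ nonzero terms. By the Cauchy–Schwarz inequality,
$$\mathrm{tr}(M^{2k})\ \ge\ \sum_{e,f\in B}M^k(e,f)M^k(f,e)\ \ge\ \frac{|G|}{16d^2v(k)}.$$
Placing disjoint balls along a geodesic shows that $|G|/v(k)\ge D/(2k+1)\ge50d^2$. Thus $\mathrm{tr}(M^{2k})\ge2$. We conclude by (2), since $|E|\le d(D+1)^d$. ■

## 3 An exactly solvable case

We now present the cancellation behind Theorem 1. Determinants will be computed by eliminating states. Let $W$ be a matrix indexed by $I\sqcup I'$, whose block $W_{I',I'}$ has spectral radius less than $1$. The Schur complement formula reads
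$$\det(\mathrm{Id}-W)=\det(\mathrm{Id}-W_{I',I'})\det(\mathrm{Id}-\widetilde W),\tag{4}$$
where, for $i,j\in I$, $\widetilde W(i,j)$ is the total weight of the paths from $i$ to $j$ whose intermediate states all lie in $I'$.

For $n\ge1$ and $\zeta\in\mathbb C$, define a matrix $P=P_{n,\zeta}$ on the symbols $k^+,k^-$, $1\le k\le n$. Its only possibly nonzero entries are $P(1^-,1^+)=1$, $P(n^+,n^-)=\zeta$ and, for $1\le k<n$,
$$P(k^+,k^-)=P((k+1)^-,(k+1)^+)=\frac1{k+1},$$
$$P(k^+,(k+1)^+)=P((k+1)^-,k^-)=\frac k{k+1}.$$
Think of $k^\pm$ as a particle crossing the $k$th cell of a row to the right or to the left.

**Lemma 5** *For all $z\in\mathbb C$,*
$$\det(\mathrm{Id}-zP_{n,\zeta})=1-z^2\,\frac{n-1+\zeta}{n}.$$

**Proof**

This is clear for $n=1$. Assume it holds for $n$, take $z$ small, and put $w:=z^2$ and $p:=1/(n+1)$. Eliminating the states $(n+1)^\pm$ from $zP_{n+1,\zeta}$ produces the factor $1-p\zeta w$ and the matrix $zP_{n,\zeta'}$, where
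$$\zeta'=p+\frac{(1-p)^2\zeta w}{1-p\zeta w}.$$
We have $(n-1+p)/n=1-p$ and $(1-p)/n=p$. The determinant is therefore
$$(1-p\zeta w)(1-(1-p)w)-p(1-p)\zeta w^2=1-w(1-p+p\zeta),$$
which is the formula for $n+1$. ■

The point is that $z$ can be replaced by the generating function of a random crossing time, provided this time has the same law in all cells.

**Proposition 6** *Let $G=\mathbb Z_N$, $N\ge7$, and $S=\{\pm1,\pm2,\pm3\}$. There is a kernel $M\in\mathcal R(L)$ whose nonzero eigenvalues are $1$, $-1/2$ and $(-1\pm i\sqrt7)/4$, all simple. In particular $\lambda(M)=1-1/\sqrt2$.*

**Proof**

The triangles $T_k:=\{k-1,k,k+2\}$, $1\le k\le N$, partition the edges of $\Gamma$. The triangle $T_k$ provides two routes from $k-1$ to $k$, of lengths $1$ and $2$. For $x\in\{0,\dots,N-1\}$, put $p:=1/(x+1)$ and define $M_x$ as follows:

- it exchanges $x-3$ and $x-2$;
- $M_x(y,y'):=p/2$ if $y,y'$ are both in $\{x-1,x+2\}$ or both in $\{x+1,x+3\}$;
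- $M_x(y,y'):=(1-p)/2$ if one of $y,y'$ is in each of these two pairs.

This matrix is symmetric and stochastic. The chain crosses a triangle by a uniformly chosen route, then selects its next triangle and direction according to $P_{N,1}$.

Add auxiliary states $k^\pm$, visited in zero time just before the choice of a route through $T_k$, and give an extra weight $u$ to each true step. Apply (4) in two ways. Eliminating the auxiliary states leaves $uM$, while eliminating $E$ leaves $\frac{u+u^2}2P_{N,1}$. The eliminated block is nilpotent in both cases, so
$$\det(\mathrm{Id}-uM)=1-\Big(\frac{u+u^2}2\Big)^2.$$
The nonzero eigenvalues are thus the roots of $2z^2=\pm(z+1)$. ■

## 4 Kernels carried by an Euler circuit

In general the cells will be equal portions of an Euler circuit $(x_0,\dots,x_T)$, that is, of a closed walk using each unoriented edge exactly once. Call *curl* of length $\ell\geq1$ a time interval $[i,i+\ell]$ with $x_i=x_{i+\ell}$.

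**Proposition 7** *Assume that $0\notin S$ and that $\Gamma$ has an Euler circuit of length $T=na+b$, with integers $n\ge1$ and $0\le b<a$, where $a\le Jg$. Assume that for $1\le k\le n$, the open interval $((k-1)a,ka)$ contains $g+1$ pairwise disjoint curls, one of length $g$ and $g$ of length $4$. Then $\Lambda_*\ge c/g$, where $c>0$ depends only on $J$.*

The odd curls will break the periodicity. The curls of length $4$ will damp the resonances near the $g$th roots of unity.

**Proof**

*The kernel.* Write $e_i:=(x_{i-1},x_i)$. We prescribe the following transitions, together with those deduced from them by (1).

- At the two ends, $M(\bar e_1,e_1)=M(e_T,\bar e_T)=1$.
- For $i=ka$ with $1\le k<n$, $M(e_i,\bar e_i)=M(\bar e_{i+1},e_{i+1})=\frac1{k+1}$ and $M(e_i,e_{i+1})=\frac k{k+1}$.
- For each selected curl $[i,j]$, $M(e_i,e_{i+1})=M(e_j,e_{j+1})=q$ and $M(e_i,e_{j+1})=M(e_j,e_{i+1})=1-q$. Here $q:=1/2$ for curls of length $g$, and $q:=1/g$ for curls of length $4$.
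- At all other times $0<i<T$, $M(e_i,e_{i+1})=1$.

This defines a kernel $M\in\mathcal R(L)$.

*Its determinant.* For small $u$, apply (4) to $uM$, keeping only the states $k^+:=e_{(k-1)a+1}$ and $k^-:=\bar e_{ka}$. Every passage from the backward to the forward direction enters a kept state. So the only cycles among the eliminated states go around a selected curl, in one of the two directions. A curl of length $\ell$ thus contributes $(1-(1-q)u^\ell)^2$ to the first factor of (4). It also multiplies the weight of a crossing of its block by
$$\psi_\ell(u):=1-q+\frac{q^2u^\ell}{1-(1-q)u^\ell}.$$
The reduced matrix is $\varphi(u)P_{n,\zeta}$, with $\varphi(u):=u^{a-5g}\psi_g(u)\psi_4(u)^g$ and $\zeta:=u^{2b}$. By Lemma 5, we get the identity of rational functions
$$\det(\mathrm{Id}-uM)=(1-u^g/2)^{2n}\,(1-(1-1/g)u^4)^{2ng}\,(1-F(u)),\tag{5}$$
where
$$F(u):=\varphi(u)^2\,\frac{n-1+u^{2b}}n.$$
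The zeros of the first two factors have modulus at least $\exp(1/(4g))$. It remains to locate those of $1-F$.

*Zeros close to $1$.* The function $F$ is the generating function of a positive integer-valued random variable $Z$, so $|F(u)|<1$ for $|u|<1$. Since $\psi_\ell'(1)=\ell$, we have $\mathbb E[Z]\ge2a\ge g$. Put
$$f(s):=F(\exp(s/g))=\mathbb E[\exp(sZ/g)].$$
From now on $q=1/g$. With $\xi:=1-u^{-4}$, we have
$$\psi_g(u)=\frac1{2-u^g},\qquad\psi_4(u)=1+\frac{q\xi}{q-\xi}.$$
At $u=\exp(1/(8g))$ we have $\xi\le q/2$, so $\psi_4\le1+q$, and also $\psi_g\le2$. Hence $f(1/8)\le4\exp(2+J/2)$. It follows that there is $\beta\in(0,1/16]$, depending only on $J$, such that $|f'|,|f''|\le1/\beta$ on $\{\Re s\le1/16\}$. As $f'(0)\ge1$, Taylor's formula gives
$$|s|\le\beta\quad\Longrightarrow\quad|f(s)-1|\ge|s|/2.\tag{6}$$

*Other zeros.* Let $\beta/2\le|t|\le\pi g$ and $u:=\exp(it/g)$. All the factors of $F(u)$ have modulus at most $1$. We distinguish two cases.

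If $|\sin(2t/g)|\ge\beta/(4g)$, write $\psi_4=1-q+q\chi$, where
$$|\chi|^2=\frac{q^2}{q^2+4(1-q)\sin^2(2t/g)}\le\frac1{1+\beta^2/6}.$$
Then $|\psi_4(u)|^g\le\exp(|\chi|-1)$ is bounded away from $1$.

Otherwise $|t-jg\pi/2|\le\beta/4$ for some $j\in\{\pm1,\pm2\}$, the value $j=0$ being excluded by $|t|\ge\beta/2$. Since $g$ is odd, $t$ is at distance at least $\pi/3$ from $2\pi\mathbb Z$. Then $|\psi_g(u)|^2=1/(5-4\cos t)\le1/3$.

In both cases $|f(it)|\le1-\eta$, with $\eta\in(0,1)$ depending only on $J$. By the bound on $f'$, we still have $|f(\sigma+it)|<1$ for $0\le\sigma\le\beta\eta/2$. Together with (6), this shows that the only zero of (5) in the disk $|u|\le\exp(\beta\eta/(2g))$ is a simple zero at $1$. Therefore $\lambda(M)\ge\beta\eta/(4g)$. ■

## 5 Regularly returning Euler circuits

To apply Proposition 7, we will set some cycles aside and reinsert them as curls into an Euler circuit of the remaining graph. This circuit must meet them at regular intervals, which is the subject of this section.

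Let $H$ be a finite connected graph with positive even degrees, and let $\kappa,r\ge1$ be integers. Say that $H$ has *growth* $\kappa$ if, for every vertex $x$ and every $R\ge0$, at most $(R+2)^\kappa$ edges have an endpoint within distance $R$ of $x$. A set $U$ of vertices is *$r$-dense* if every vertex is within distance $r$ of $U$. A circuit, read cyclically, is *$A$-regular* for $U$ if any $A$ consecutive vertices include a point of $U$.

**Lemma 8** *If $H$ has growth $\kappa$ and $U$ is $r$-dense, then some Euler circuit is $A$-regular for $U$, where $A$ depends only on $\kappa$ and $r$.*

**Proof**

The visits to $U$ cut an Euler circuit into *excursions*. Choose a circuit minimizing the sum of the squares of their lengths. If $e$ is the $i$th edge of an excursion of length $\ell$, put
$$\ell(e):=\ell,\qquad\delta(e):=(i-1)\wedge(\ell-i).$$
We first claim that
$$e\text{ and }e'\text{ share a vertex }x\quad\Longrightarrow\quad\ell(e')\ge\delta(e).\tag{7}$$
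This is clear if $x\in U$, or if $e$ and $e'$ belong to the same excursion. Otherwise, the passage through $x$ which uses $e$ divides its excursion into parts of successive lengths $p_1,p_2\ge\delta(e)$. Similarly, $e'$ gives lengths $q_1,q_2\le\ell(e')$. Reverse the portion of the circuit between these two passages, a classical move of Kotzig [15]. The two excursions are replaced by excursions of lengths $p_1+q_1$ and $p_2+q_2$, and the other lengths do not change. The sum of squares decreases by $2(p_1-q_2)(p_2-q_1)$, which is positive if (7) fails. This proves the claim.

Let $N$ be the largest length of an excursion. We have to bound $N$, so assume $N\ge8$. Below, $C_1$ and $C_2$ depend only on $\kappa$ and $r$. Fix a vertex $o$ on a longest excursion and define
$$\omega(e):=\exp(-\mathrm{dist}(o,e)/N),\qquad V(t):=\sum_{e\,:\,\delta(e)\ge t}\omega(e).$$
The growth assumption gives $V(t)\le C_1N^\kappa$. The weight $\omega$ varies at most by a factor $\exp(1)$ along an excursion, and between adjacent edges. Note also that an excursion of length at least $t\ge8$ has at least $t/4$ edges with $\delta\ge t/4$. For $t'\ge1$, it has at most $4t'$ edges with $\delta<t'$.

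Let $t_0\ge t_1\ge\dots\ge t_r\ge8$, and let $e_0$ satisfy $\delta(e_0)\ge t_0$. By density, there is a sequence $e_0,\dots,e_r$ of successively adjacent or equal edges with $\delta(e_r)=0$. At the first index $j$ such that $\delta(e_j)<t_j$, (7) gives $\ell(e_j)\ge t_{j-1}$. A given edge plays the role of $e_j$ for at most $2(r+2)^\kappa$ edges $e_0$, and $\omega(e_0)\le\exp(r)\omega(e_j)$. Applying the two counts above in each excursion of length at least $t_{j-1}$, we obtain
$$V(t_0)\le C_2\sum_{j=1}^r\frac{t_j}{t_{j-1}}\,V(t_{j-1}/4).\tag{8}$$

Choose successively $1=\theta_0>\theta_1>\dots>\theta_r>0$, depending only on $\kappa$ and $r$, such that
$$C_2\,\frac{\theta_j}{\theta_{j-1}}\Big(\frac4{\theta_{j-1}}\Big)^{\kappa+1}<\frac1r.$$
Let $t_0$ maximize $t^{\kappa+1}V(t)$ over $t>0$. The maximum is positive, and it is attained because $V(t)=V(\lceil t\rceil)$ vanishes for $t>N$. Put $t_j:=\theta_jt_0$. By maximality, $V(t_{j-1}/4)\le(4/\theta_{j-1})^{\kappa+1}V(t_0)$. If $t_r\ge8$, then (8) would give $V(t_0)<V(t_0)$. So $t_0<8/\theta_r$, and
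$$\exp(-1)(N/4)^{\kappa+1}\le(N/4)^{\kappa+1}V(N/4)\le(8/\theta_r)^{\kappa+1}C_1N^\kappa.$$
This bounds $N$ in terms of $\kappa$ and $r$. ■

To deal with two sets at once, we use the following theorem of Haxell [14]. If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then one can choose a vertex in each class so that no two chosen vertices are adjacent.

**Lemma 9** *If $H$ has growth $\kappa$ and $U,U'$ are both $r$-dense, then some Euler circuit is $A$-regular for both sets, where $A$ depends only on $\kappa$ and $r$.*

**Proof**

Let $(x_0,\dots,x_T)$ be $A_1$-regular for $U$, as given by Lemma 8. Declare two distinct times $i,j<T$ adjacent if $\mathrm{dist}(x_i,x_j)\le2r+A_1$. This graph on times has maximum degree at most $\Delta:=(2r+A_1+2)^\kappa$. If $T<2\Delta$, the circuit is $2\Delta$-regular for every nonempty set and we are done.

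Otherwise, partition the times into intervals with sizes between $2\Delta$ and $4\Delta$, and choose one time in each by Haxell's theorem. The balls of radius $r$ around the corresponding vertices are at mutual distance greater than $A_1$. Let $Z$ be their union.

Split each vertex outside $Z$ into vertices of degree $2$, one for each passage of the circuit. The resulting graph $H'$ is connected and has even degrees. It has growth $\kappa$, since splitting does not shorten distances. Moreover, $U'\cap Z$ is $(4\Delta+r)$-dense in $H'$: follow the circuit to a chosen time, then go to $U'$ inside the corresponding ball. Lemma 8 applied to $H'$ provides a second Euler circuit of $H$, which is $A_2$-regular for $U'$, with $A_2$ depending only on $\kappa$ and $r$.

Consider a portion of the second circuit which avoids $U$. Any piece of it with no interior vertex in $Z$ follows the first circuit, in one direction or the other. Such a piece has fewer than $A_1$ vertices, so it cannot join two different balls. The whole portion therefore stays within distance $r+A_1$ of some vertex. As its edges are distinct, its length is at most $(r+A_1+2)^\kappa$. ■

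## 6 Improvement beyond the square root

We return to the Cayley graph and assume from now on that $d$ is even and $0\notin S$. It remains to select the cycles to be set aside.

**Lemma 10** *Assume that $D\ge g+6d+6$. There is a family of vertex-disjoint cycles of $\Gamma$, of lengths $g$ and $4$, with the following properties. The graph $H$ on $G$ obtained by deleting their edges is connected. The set $U$ of vertices of the $g$-cycles and the set $U'$ of vertices of the $4$-cycles are both $r$-dense in $H$, where $r$ depends only on $d$.*

**Proof**

We have $d\ge4$, since for $d=2$ the graph $\Gamma$ is a cycle of length $g>D$.

*An almost straight odd cycle.* Take a closed walk of length $g$ and let $n_s$ be the number of its steps equal to $s\in S$. Any reordering of the steps is again a closed walk. By minimality of $g$, it is a cycle without chords. For the same reason, $n_sn_{-s}=0$ whenever $2s\ne0$.

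Number the copies of $s$ from $1$ to $n_s$ and group them into consecutive packets of size $2$ or $3$, or into a single packet if $n_s=1$. Give a packet the date $i/n_s$, where $i$ is its last number. List all the packets by nondecreasing date. Let $\gamma$ be the resulting cycle, started at $0$.

Each vertex of $\gamma$ can be written $\sum_sk_ss$, with $\tau n_s-3\le k_s\le\tau n_s$ for all $s$ and some $\tau\in[0,1]$. Conversely, each $\tau\in[0,1]$ corresponds to such a vertex. Since $\sum_sn_ss=0$, dates can be added modulo $1$, and we get
$$\forall\ x,x',x''\in\gamma,\qquad\mathrm{dist}(x+x'-x'',\gamma)\le6d.\tag{9}$$

*Detours around $\gamma$.* Consider a step from $x$ to $x+s$ in $\gamma$, preceded by a step $s'$ and followed by a step $s''$. If there exists $t\in S\setminus\{s,-s,-s',s''\}$, use the detour
$$x,\quad x+t,\quad x+s+t,\quad x+s.$$
Its two interior vertices are outside $\gamma$, because $\gamma$ has no chord.

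If there is no such $t$, then $d=4$, $2s\ne0$ and $s',s''\ne s$. By construction of the packets, $n_s=1$. The two other generators cannot be involutions, since doubling the relation would give $2s=0$. So $S=\{\pm s,\pm t\}$, where we may assume that the other $g-1\geq2$ steps are all equal to $t$. Use the detour
$$x,\quad x-s,\quad x-s-t,\quad x-t,\quad x-t+s,\quad x+s.$$
Again because there is no chord, $x-s$ and $x-t\pm s$ are outside $\gamma$. In both cases the detour uses no edge of $\gamma$.

*Detours around a square.* Fix $s,t\in S$ with $t\ne\pm s$, and let $Q$ be the $4$-cycle $0,s,s+t,t$. For $y\in S$, the path $0,y,y+s,s$ avoids the edges of $Q$ unless $y\in\{s,-s,t\}$ (when $2s\ne0$) or $y\in\{s,t,s+t\}$ (when $2s=0$). As $d\ge4$, a suitable $y$ exists. The other edges of $Q$ are treated symmetrically.

*The family.* Put $R:=6d+6$. By the assumption on $D$, some point is at distance exactly $R$ from $\gamma$. Write it $x_0+h$, with $x_0\in\gamma$ and $\mathrm{dist}(0,h)=R$. For $x,x'\in\gamma$, (9) gives
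$$\mathrm{dist}(x+h,x')=\mathrm{dist}(x_0+h,\,x_0+x'-x)\ge R-6d=6.\tag{10}$$
Take a maximal family of translates of $\gamma$ at mutual distance at least $R+6$, and let $U$ be their union. For any $y\in G$, the translate $y+\gamma$ comes within distance $R+6$ of a member of the family. By (9), $y$ is then within distance $R+6+6d=2R$ of $U$. So $U$ is $2R$-dense in $\Gamma$, and so is $U+h$. By (10) and the separation of the family, $U+h$ is at distance at least $6$ from $U$.

Take a maximal subset $Y\subset U+h$ of points at mutual distance at least $8$, and add the squares $y+Q$, $y\in Y$, to the family. Their union $U'$ is $(2R+8)$-dense in $\Gamma$.

All the chosen cycles are at mutual distance at least $4$, while each detour stays within distance $2$ of its own cycle. So every deleted edge can be replaced by at most $5$ edges of $H$. The lemma follows with $r:=5(2R+8)$. ■

We can now put the pieces together.

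**Proof of Theorem 1**

The upper bound was proved in Section 2. Let $r$ be as in Lemma 10, let $A$ be the integer given by Lemma 9 for $r$ and $\kappa=2d$, and put
$$\alpha:=2dgA+1,\qquad a:=24\alpha,\qquad J:=24(2dA+1).$$
Then $a\le Jg$, and $J$ depends only on $d$. If $D<Jg$, Proposition 3 gives the lower bound. So assume $D\ge Jg$.

Lemma 10 applies. The graph $H$ has positive even degrees, and it has growth $2d$ because $v(k)\le(k+1)^d$. By Lemma 9, it has an Euler circuit which is $A$-regular for $U$ and $U'$. This circuit visits each vertex between $1$ and $d/2$ times. Cut its times into consecutive *segments* of $\alpha$ times, the last one being possibly incomplete. We distribute the deleted cycles among the segments in two rounds.

Apart from its first time, a complete segment contains at least $2dg$ visits to $U$ and at least $2dg$ visits to $U'$. A $g$-cycle receives at most $dg/2$ visits in all, and a square at most $2d$. So any $j$ complete segments visit in this way at least $j$ of the $g$-cycles and at least $gj$ squares. By Hall's marriage theorem, we can reserve for each complete segment one $g$-cycle and $g$ squares which it visits after its first time, no cycle being reserved twice.

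Conversely, any $j$ of the $g$-cycles receive at least $gj$ visits, so they meet at least $gj/\alpha$ segments. By Hall's theorem again, the unreserved $g$-cycles can be assigned to segments visiting them, with at most $\lceil\alpha/g\rceil$ per segment. Assign each unreserved square to any segment visiting it.

Insert each cycle into the circuit at a time when its segment visits it, avoiding the first time of the segment if the cycle is reserved. The insertion times are distinct, since the cycles are vertex-disjoint. We obtain an Euler circuit of $\Gamma$ in which the inserted cycles are disjoint curls. Each segment has become a portion of length at most
$$\alpha+4\alpha+g(1+\lceil\alpha/g\rceil)\le8\alpha.$$
Every time interval of length $a=24\alpha$ contains two whole portions, and at least one of them comes from a complete segment. So its interior contains a curl of length $g$ and $g$ curls of length $4$, all disjoint. Finally, the length of the circuit is at least $D\ge a$. Proposition 7 applies and gives $\Lambda_*\ge c/g$. ■

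We end with two families of examples.

**Example 11** Let $G=\prod_{l=1}^m\mathbb Z_{N_l}$ with its $2m$ nearest neighbor generators, as in [8, Example 32]. Assume that all $N_l\ge3$ and that at least one is odd. Then $g$ is the smallest odd side length, while $D$ is of the order of the largest side length, for fixed $m$. The best homogeneous gap is of order $1/\max_lN_l$, whereas
$$\Lambda_*\ \ge\ \frac{c}{\min\{N_l\,:\,N_l\text{ odd}\}}.$$
On $\mathbb Z_3\times\mathbb Z_N$, the kernels of [8, Theorem 2] give the order $N^{-2}$, the best homogeneous kernels give $N^{-1}$, and $\Lambda_*$ is of order $1$. □

**Example 12** On $\mathbb Z_N$, $N\ge5$, with $S=\{\pm1,\pm2\}$, Theorem 1 shows that $\Lambda_*$ is bounded below uniformly in $N$. If $0$ is added to $S$, Theorem 2 gives $\Lambda_*\le C\ln(N)/N$. The same upper bound holds on $\mathbb Z_N\times\mathbb Z_2^2$, generated by $(\pm1,0)$ and the three nonzero elements of $\mathbb Z_2^2$. There the odd girth is $3$ and there is no holding, so the only obstacle is that $d=5$ is odd. □
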